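\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{Exact Rates in the Non-Normal Limit Theorem for the ABC Statistic, and an Equivalence Test with Level Error $O(n^{-1/2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ABC statistic is the normalized $L^1$-distance between two Kaplan--Meier curves. Mack, M\"ollenhoff and Dobler (2026) found its limit law, which is in general non-normal when the survival functions partly coincide, and left the speed of convergence open. We approximate the law of the statistic by that of a nonlinear Gaussian functional, with Kolmogorov error of the optimal order $n^{-1/2}$. The bound is uniform over the null hypothesis of the equivalence problem, given lower bounds on the group proportions and on the probability of being at risk at the terminal time. Ties, crossings and arbitrary contact sets are allowed. We deduce a necessary and sufficient condition for each rate $n^{-p/2}$, $0<p\le1$, in the limit theorem itself. We also show that no admissible deterministic threshold gives the modified bootstrap test a level error of order $n^{-1/2}$ in all piecewise exponential models, and we construct a data-driven threshold which does.
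\end{abstract}

\section{Introduction}

A trial with a time-to-event endpoint may aim to show that two treatments lead to practically the same survival. When survival curves cross, a hazard ratio is hard to interpret, and positive and negative differences cancel in the restricted mean. The absolute area between the curves (ABC) has neither defect. Liu et al.\ (2020) used it to test equality of survival functions, and Bastian et al.\ (2024) used the same distance for equivalence of regression curves.

Mack et al.\ (2026, Theorem 2) derived the limit law of the ABC statistic for an arbitrary pair of survival functions. From it they obtained equivalence tests, one of which uses the modified bootstrap of Fang and Santos (2019). These results concern fixed distributions and give no error bounds. In their Section 4.3 the authors point out that no rate is guaranteed for the type-I error when the curves coincide on an interval, and that even the best tuning might miss the order $n^{-1/2}$. Their simulations show large level errors at realistic sample sizes.

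Existing approximation theory does not settle this question. Berry--Esseen bounds for the Kaplan--Meier estimator, such as that of Chang and Rao (1989), concern normal limits. In Banach spaces, G\"otze (1986) obtained the rate $n^{-1/2}$ for smooth functionals; see Bentkus et al.\ (2000) for a survey and Bigot (2024) for empirical distribution functions in $L^p$, $p\ge2$. The $L^1$-norm is not smooth, and this is what makes the limit non-normal. For uncensored data, del Barrio et al.\ (2025, Theorem 2.1) give the corresponding limit theorem without a rate. The closest quantitative tool we know is the strong approximation of Major and Rejt\H{o} (1988). It can give a Kolmogorov bound only with an additional factor $\log n$, and only together with a bound on the density of the approximating law.

We strengthen the limit theorem of Mack et al.\ in two ways. First, we replace it by a uniform finite-sample approximation with the optimal error $n^{-1/2}$. Second, we characterize the speed of convergence to their limit. We then find the exact order of the level error of their bootstrap test in regular models, and reduce it to $O(n^{-1/2})$ by changing the threshold. The main observation is that the limit, although non-normal, contains an independent normal summand whenever $S_1\ne S_2$. This summand comes from fluctuations in the direction $S_1-S_2$, and it can already be split off in finite samples.

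Section 2 fixes notation, Section 3 contains the approximation results, and Section 4 treats the tests. Section 5 discusses limitations. All proofs are in the appendix.

\section{Notation}

We observe two independent samples of i.i.d.\ pairs $(X_{ij},\delta_{ij})$, $i=1,\dots,n_j$, $j=1,2$, and put $n=n_1+n_2$. Here $X_{ij}$ is the minimum of independent nonnegative event and censoring times with survival functions $S_j$ and $G_j$, and $\delta_{ij}=1$ if the event is not later than the censoring. No continuity is assumed. Let $H_j(t)=P(X_{1j}\ge t)$. For a terminal time $\tau$ and some $\eta\in(0,1)$ we assume
\begin{equation}\label{ass}
n_j\ge\eta n,\qquad H_j(\tau)\ge\eta,\qquad j=1,2.
\end{equation}
The assumptions of Mack et al.\ imply \eqref{ass} for some $\eta$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $\eta$ and may change between occurrences.

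Let $\mu$ be the uniform distribution on $[0,\tau)$. We write $\|\cdot\|_1$ for the $L^1(\mu)$-norm and $\|\cdot\|_\infty$ for the supremum norm on $[0,\tau)$. With the Kaplan--Meier estimators $\hat S_j$, put $D=S_1-S_2$, $\hat D=\hat S_1-\hat S_2$, and
\[
\Delta_\tau=\|D\|_1,\qquad \hat\Delta_\tau=\|\hat D\|_1,\qquad T_n=\sqrt n(\hat\Delta_\tau-\Delta_\tau).
\]
The equivalence problem is $H_0:\Delta_\tau\ge\varepsilon$ against $H_1:\Delta_\tau<\varepsilon$, for a given $\varepsilon\in(0,1)$ and level $\alpha\in(0,1)$.

Let $A_j$ be the cumulative hazard function and $A_j\{u\}$ its jump at $u$. With independent Wiener processes $\mathbb W_1,\mathbb W_2$ define
\[
\Gamma_j(t)=\int_{[0,t]}\frac{dA_j(u)}{(1-A_j\{u\})H_j(u)},\qquad
\G(t)=\sum_{j=1}^2\sqrt{n/n_j}\,S_j(t)\,\mathbb W_j(\Gamma_j(t)).
\]
For a measurable $s:[0,\tau)\to\{-1,0,1\}$ let
\[
\psi_s(h)=\int_{\{s=0\}}|h|\,d\mu+\int sh\,d\mu .
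\]
The limit found by Mack et al.\ is $T_\infty=\psi_{s_0}(\G)$ with $s_0=\sign D$, except that we keep the proportions $n_j/n$ in place of their limits. We denote its distribution function by $K$ and its $\alpha$-quantile by $q_\alpha$. The contact set is $\cN=\{D=0\}$. Finally, $\Phi$ and $\phi$ are the standard normal distribution function and density.

\section{Asymptotic Inference}

The limit $T_\infty$ depends discontinuously on $D$, because it treats curves which are very close differently from curves which coincide. For a uniform approximation we use instead
\[
\tilde T_n=\|\sqrt nD+\G\|_1-\|\sqrt nD\|_1 .
\]

\begin{theorem}\label{thm:main}
Suppose \eqref{ass} holds.
\begin{enumerate}
\item[(a)] For every $g\in C^3(\mathbb R)$ with $|g'|,|g''|,|g'''|\le1$,
\[
|Eg(T_n)-Eg(\tilde T_n)|\le C/\sqrt n .
\]
\item[(b)] If also $\Delta_\tau\ge\eta$, then
\[
\sup_{x\in\mathbb R}|P(T_n\le x)-P(\tilde T_n\le x)|\le C/\sqrt n .
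\]
\end{enumerate}
\end{theorem}

For fixed distributions, $E|\tilde T_n-T_\infty|\to0$ by \eqref{bias} below. Part (a) therefore contains the limit theorem of Mack et al. With $\eta\le\varepsilon$, part (b) is uniform over all null distributions satisfying \eqref{ass}.

\begin{remark}
The order in (b) cannot be improved. Take $\tau=2$ and no censoring. Let $S_1=1$ on $[0,2)$, and let $S_2$ equal $1$ on $[0,1)$ and $1/2$ on $[1,2)$. Then $2n_2\hat\Delta_\tau$ is binomial with parameters $n_2$ and $1/2$. So $T_n$ has an atom of size at least $c/\sqrt n$, whereas $\tilde T_n$ has none.
\end{remark}

The speed of convergence to $T_\infty$ is governed by the times at which the curves are close but different. Define
\[
\sigma_0=\sqrt{2-S_1-S_2},\qquad m(u)=\int_{\{0<|D|\le u\sigma_0\}}\sigma_0\,d\mu,\quad u>0.
\]
The function $m$ does not involve the censoring distributions. It is bounded, and $m(u)\to0$ as $u\downarrow0$.

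\begin{theorem}\label{thm:rate}
Suppose \eqref{ass} holds and $\Delta_\tau\ge\eta$. For each $x_0>0$ there is $c_0=c_0(\eta,x_0)>0$ such that, for all $x$,
\begin{align*}
K(x)-P(T_n\le x)&\le C\int_0^\infty m(y/\sqrt n)\,e^{-cy^2}dy+C/\sqrt n,\\
K(x)-P(T_n\le x)&\ge c_0\,m(1/\sqrt n)\,\one\{|x|\le x_0\}-C/\sqrt n .
\end{align*}
For fixed distributions and $p\in(0,1]$, with $n$ running through all large integers, the following are therefore equivalent:
\begin{enumerate}
\item[(i)] $\sup_x|P(T_n\le x)-K(x)|=O(n^{-p/2})$;
\item[(ii)] $P(T_n\le q_\alpha)=\alpha+O(n^{-p/2})$;
\item[(iii)] $m(u)=O(u^p)$ as $u\downarrow0$.
\end{enumerate}
\end{theorem}

When $\Delta_\tau=\varepsilon$, the probability in (ii) is the type-I error of the oracle test of Mack et al. A simple sufficient condition for the full rate $n^{-1/2}$ is the margin condition
\begin{equation}\label{margin}
M:=\sup_{u>0}u^{-1}\mu(0<|D|\le u)<\infty ,
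\end{equation}
which puts no restriction on the size of $\cN$. It holds for all piecewise exponential pairs with finitely many pieces, since on each piece $D$ either vanishes identically or has at most one zero, which is simple. This includes the non-normal scenario simulated by Mack et al.

Slower rates occur for gradually emerging treatment effects. Suppose that $D=0$ on $[0,t_0]$, that $S_1(t_0)<1$, and that $|D(t)|\asymp(t-t_0)^k$ on $(t_0,\tau)$ for some $k>1$. Then $m(u)\asymp u^{1/k}$, and the error has exact order $n^{-1/(2k)}$. For hazards which separate linearly this is $n^{-1/4}$, while the error in Theorem \ref{thm:main} remains $O(n^{-1/2})$.

\section{Resampling-based tests}

In this section the distributions are fixed and $n\to\infty$ under \eqref{ass}. Constants may depend on the distributions and on $\alpha$.

\subsection{Approximation error of the modified bootstrap}

Let $\hat D^*$ be computed from samples drawn with replacement within each group. For a threshold $u\ge0$ put $\hat s_u=\sign(\hat D)\one\{|\hat D|>u\}$. Let $K^*_u$ be the conditional distribution function of $\psi_{\hat s_u}(\sqrt n(\hat D^*-\hat D))$ given the data, and let $q^*_u$ be its $\alpha$-quantile. Define
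\[
\varphi_n(u)=\one\{\sqrt n(\hat\Delta_\tau-\varepsilon)\le q^*_u\}.
\]
The bootstrap test of Mack et al.\ is $\varphi_n(1/c_n)$, where $c_n$ is deterministic, $c_n\to\infty$ and $c_n/\sqrt n\to0$.

\begin{theorem}\label{thm:fixed}
Let $\Delta_\tau=\varepsilon$ and let $c_n$ be such a sequence. Suppose \eqref{margin} holds and
\begin{equation}\label{lowmargin}
\liminf_{u\downarrow0}u^{-1}\int_{\{0<|D|\le u\}}\sigma_0\,d\mu>0 .
\end{equation}
If $\mu(\cN)>0$, suppose also that $c_n^2\log n/n\to0$. Then, for all large $n$,
\[
c/c_n\le E\varphi_n(1/c_n)-\alpha\le C/c_n .
\]
\end{theorem}

Piecewise exponential curves satisfy \eqref{lowmargin} if they cross, merge or separate at some $t_0\in(0,\tau)$ with $S_1(t_0)<1$. In a crossing model with $\mu(\cN)=0$, every admissible $c_n$ thus gives a liberal test whose level error is of larger order than $n^{-1/2}$.

\subsection{A data-driven threshold}

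The threshold should be large enough to capture almost all of $\cN$, but no larger than the order of $\|\hat D-D\|_\infty$. We choose it by a penalized criterion in the spirit of the excess mass method (M\"uller and Sawitzki, 1991; Polonik, 1995). Put $a_n=n^{-1/4}$ and
\[
\hat\lambda=1+2\sup_{u>a_n}u^{-1}\mu(a_n<|\hat D|\le u).
\]
Let $\hat u$ be the smallest maximizer of
\[
u\mapsto\mu(|\hat D|\le u)-\hat\lambda u,\qquad 0\le u\le a_n .
\]
Both quantities are found by sorting the values of the step function $|\hat D|$. They are computed once, from the original sample.

\begin{theorem}\label{thm:adaptive}
\begin{enumerate}
\item[(a)] $E\varphi_n(\hat u)$ converges to $\alpha$ if $\Delta_\tau=\varepsilon$, to $0$ if $\Delta_\tau>\varepsilon$, and to $1$ if $\Delta_\tau<\varepsilon$.
\item[(b)] If $\Delta_\tau=\varepsilon$ and \eqref{margin} holds, then $E\varphi_n(\hat u)=\alpha+O(n^{-1/2})$.
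\end{enumerate}
\end{theorem}

The new test thus keeps all conclusions of Theorem 6 of Mack et al. It attains the rate $n^{-1/2}$ for normal and non-normal limits alike, without knowledge of $M$ or $\cN$. Equivalently, if $\Delta_\tau>0$ and \eqref{margin} holds, the interval $[0,\hat\Delta_\tau-q^*_{\hat u}/\sqrt n)$ has coverage $1-\alpha+O(n^{-1/2})$.

\section{Conclusion and Discussion}

A contact set makes the limit of the ABC statistic non-normal, but does not by itself slow down convergence. Any loss relative to $n^{-1/2}$ comes from near contact, as measured by $m$. A deterministic bootstrap threshold can add a further error, which the data-driven threshold avoids under \eqref{margin}.

Some limitations remain. For $S_1=S_2$, which lies outside $H_0$, we obtain the rate $n^{-1/2}$ only for smooth test functions. Theorems \ref{thm:fixed} and \ref{thm:adaptive} concern fixed distributions and do not assert uniform level control. We have not optimized constants or run simulations, so the gain at a given sample size remains to be assessed.

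\appendix
\section*{Appendix}
We first prove two general approximation lemmas, then verify their conditions for the Kaplan--Meier estimator, and finally prove the theorems.

\section{Proofs}

C\`adl\`ag functions on $[0,\tau)$ are understood to have a finite limit at $\tau$. We repeatedly use the following fact. If $Y_1,\dots,Y_n$ are independent centered real variables with $|Y_i|\le\beta$ and total variance $\sigma^2>0$, then for every $i$ and every interval $I$,
\begin{equation}\label{conc}
P\Big(\sum_{l\ne i}Y_l\in I\Big)\le C(|I|+\beta)/\sigma
\end{equation}
with an absolute constant. This is trivial if $\sigma\le2\beta$. Otherwise the sum has variance at least $3\sigma^2/4$, and the classical Berry--Esseen theorem applies.

\subsection{Two approximation lemmas}

The first lemma uses Slepian--Stein interpolation, as in R\"ollin (2013). The bound \eqref{conc} and a Gaussian integration by parts make up for the missing smoothness of the norm.

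\begin{lemma}\label{lem:smooth}
Let $d$ be c\`adl\`ag and let $g$ be as in Theorem \ref{thm:main}(a). All pairs below are centered and consist of a c\`adl\`ag process and a real variable.
\begin{enumerate}
\item[(a)] Let $(L,W)$ be the sum of $n$ independent pairs $\mathbf Y_i=(Y_i,\xi_i)$ with $\|Y_i\|_\infty,|\xi_i|\le\beta=B/\sqrt n$. Let $(G,Z)$ be Gaussian with the same covariance. Then
\[
|Eg(\|d+L\|_1+W)-Eg(\|d+G\|_1+Z)|\le C_B/\sqrt n .
\]
\item[(b)] Let $(G,Z)$ and $(G',Z')$ be Gaussian with bounded covariances which differ entrywise by at most $b$. Let $\sigma,\sigma'$ be the standard deviation functions of $G,G'$. Then
\[
|Eg(\|d+G'\|_1+Z')-Eg(\|d+G\|_1+Z)|\le2b+\|\sigma'-\sigma\|_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove the bounds for finitely supported probability measures $\mu$, with constants independent of $\mu$. Indeed, the Riemann sums converge pathwise and have bounded second moments. Put
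\[
\rho(a)=\sqrt{a^2+\beta^2},\qquad F(h,w)=\int\rho(d+h)\,d\mu+w,\qquad f=g\circ F .
\]
Then $0\le\rho(a)-|a|\le\beta$, $|\rho'|\le1$, $\rho''(a)=\beta^2(a^2+\beta^2)^{-3/2}$ and $\int\rho''=2$.

(a) Constants depend only on $B$. Replacing $|\cdot|$ by $\rho$ costs at most $2\beta$. Let $\sigma^2(t)=\operatorname{Var}L(t)\le B^2$ and
\[
V_\theta=\sqrt{1-\theta}\,(L,W)+\sqrt\theta\,(G,Z),\qquad V_{\theta,i,u}=V_\theta-(1-u)\sqrt{1-\theta}\,\mathbf Y_i .
\]
Let $\tilde{\mathbf Y}_i$ be an independent copy of $\mathbf Y_i$. Gaussian integration by parts, followed by Taylor expansion around $V_{\theta,i,0}$, gives
\begin{align}
\frac{d}{d\theta}Ef(V_\theta)
&=\frac12\sum_iE\Big\{f''(V_\theta)[\tilde{\mathbf Y}_i,\tilde{\mathbf Y}_i]-\frac{f'(V_\theta)[\mathbf Y_i]}{\sqrt{1-\theta}}\Big\}\notag\\
&=\frac{\sqrt{1-\theta}}2\sum_i\int_0^1E\big\{f'''(V_{\theta,i,u})[\mathbf Y_i,\tilde{\mathbf Y}_i,\tilde{\mathbf Y}_i]\notag\\
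&\hspace{9em}-(1-u)f'''(V_{\theta,i,u})[\mathbf Y_i,\mathbf Y_i,\mathbf Y_i]\big\}du.\label{interp}
\end{align}
Write $E_i$ for expectation given $\mathbf Y_i,\tilde{\mathbf Y}_i$. Below, $F$ and its derivatives are evaluated at $V_{\theta,i,u}$, and $\rho''_t,\rho'''_t$ denote derivatives of $\rho$ at $d(t)+V_{\theta,i,u}(t)$. Points with $\sigma(t)=0$ do not contribute, since $Y_i(t)=0$ almost surely there.

Apply \eqref{conc} to intervals of length $\beta/\sqrt{1-\theta}$ and sum, using the decay of $\rho''$. This gives
\begin{equation}\label{rho2}
E_i[\rho''_t\mid G,Z]\le\frac{C}{\sqrt{1-\theta}\,\sigma(t)} .
\end{equation}
Let $\mathbf k_t$ be the covariance of $G(t)$ with $(G,Z)$. Its entries are bounded by $B\sigma(t)$. Another integration by parts gives
\[
E_i[G(t)g'(F)\rho''_t]=\sqrt\theta\,\big\{\sigma^2(t)E_i[g'(F)\rho'''_t]+E_i[g''(F)F'[\mathbf k_t]\rho''_t]\big\}.
\]
As $|F'[\mathbf k_t]|\le2B\sigma(t)$, it follows from \eqref{rho2} that
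\begin{equation}\label{rho3}
E_i\rho''_t+|E_i[g'(F)\rho'''_t]|\le\frac{C}{\sqrt{\theta(1-\theta)}\,\sigma^2(t)} .
\end{equation}

By the chain rule, $f'''$ is a sum of terms of the types $g'''F'F'F'$, $g''F'F''$ and $g'F'''$. In \eqref{interp}, each factor $F'$ is at most $2\beta$ in absolute value. Moreover $F''[\mathbf y_1,\mathbf y_2]=\int\rho''_ty_1y_2\,d\mu$ and $F'''[\mathbf y_1,\mathbf y_2,\mathbf y_3]=\int\rho'''_ty_1y_2y_3\,d\mu$. By \eqref{rho3}, the $i$th expectation in \eqref{interp} is therefore bounded by
\[
C\beta^3+\frac{C\beta}{\sqrt{\theta(1-\theta)}}\int_{\{\sigma>0\}}\frac{EY_i^2(t)}{\sigma^2(t)}\,d\mu(t).
\]
Since $\sum_iEY_i^2(t)=\sigma^2(t)$, the derivative \eqref{interp} is bounded by $C\beta/\sqrt\theta$. Integration over $\theta$ proves (a).

(b) Now let $\beta>0$ be arbitrary, and interpolate in the same way between independent versions of the two pairs. The derivative in $\theta$ is half the expected Hessian of $f$, contracted with the difference of the covariances. The term containing $g''$ is at most $2b$, because the gradient of $F$ has $\ell^1$-norm at most $2$. Put $\sigma_\theta^2=(1-\theta)\sigma^2+\theta\sigma'^2$. Bounding the normal density and using $\int\rho''=2$, the term containing $g'$ is at most
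\[
(2\pi)^{-1/2}\int_{\{\sigma\ne\sigma'\}}|\sigma'^2-\sigma^2|\,\sigma_\theta^{-1}\,d\mu .
\]
Use $\int_0^1\sigma_\theta^{-1}d\theta=2/(\sigma+\sigma')$ and let $\beta\downarrow0$.
\end{proof}

Let $O=(O_1,\dots,O_n)$ have independent components. For a statistic $U$ of $O$, let $U^{(i)}$ be its value after replacing $O_i$ by an independent copy $O_i'$. Put
\[
\nabla_iU=U-U^{(i)},\qquad \langle U,V\rangle=\tfrac12\sum_iE[\nabla_iU\,\nabla_iV\mid O].
\]
If $W=\sum_i\xi_i(O_i)$ has centered summands, expanding the products shows that
\begin{equation}\label{covid}
E[WU]=\tfrac12\sum_iE[\nabla_iW\,\nabla_iU].
\end{equation}

The next lemma replaces $W$ in $V=W+(V-W)$ by an independent normal variable. The remainder $V-W$ need not be small. We combine Stein's method for asymptotic independence (Pimentel, 2022; Tudor, 2023) with the concentration inequality approach (Chen and Shao, 2007).

\begin{lemma}\label{lem:stein}
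Let $W$ be as above with variance one, and let $V$ be a bounded statistic. Suppose $|\nabla_iW|,|\nabla_iV|\le\beta=B/\sqrt n$ for all $i$. With $\vartheta=E|\langle W,W\rangle-1|+E|\langle W,V\rangle-1|$,
\[
\sup_x|P(V\le x)-E\Phi(x-V+W)|\le C_B(n^{-1/2}+\vartheta).
\]
\end{lemma}

\begin{proof}
Let $\lambda=(1+3B^2)\beta$ and $Q=\sup_xP(x\le V\le x+\lambda)$. Let $f'$ equal one on $[x,x+\lambda]$, vanish outside $[x-\lambda,x+2\lambda]$, and be linear in between. Choose its primitive so that $|f|\le\lambda$. Then
\[
|\nabla_if(V)-f'(V)\nabla_iV|\le\frac{\beta^2}{2\lambda}\one\{x-2\lambda\le V\le x+3\lambda\}.
\]
By \eqref{covid},
\[
P(x\le V\le x+\lambda)\le Ef'(V)\le E[Wf(V)]+\vartheta+\frac{5n\beta^3}{4\lambda}Q\le\lambda+\vartheta+\frac Q2 .
\]
Hence $Q\le2(\lambda+\vartheta)$.

The function $h(w,y)=\Phi(w\wedge y)(1-\Phi(w\vee y))/\phi(w)$ solves Stein's equation
\[
\partial_wh-wh=\one\{w\le y\}-\Phi(y),
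\]
where derivatives on the diagonal are taken from the side $w\le y$. It satisfies $|h|,|\partial_wh|\le1$ (Chen et al., 2011, Lemma 2.3). For $w\le y$ we have
\begin{gather*}
\partial_yh=-\Phi(w)\phi(y)/\phi(w),\qquad\partial_y^2h=-y\,\partial_yh,\\
\partial_w^2h=h+w\,\partial_wh,\qquad\partial_w\partial_yh=w\,\partial_yh-\phi(y).
\end{gather*}
If $w\le0$, then $\Phi(w)/\phi(w)\le\sqrt{\pi/2}$. If $0\le w\le y$, then $\phi(y)\le\phi(w)$ and $y\phi(y)\le(1+w)\phi(w)$. Also $h(w,y)=h(-w,-y)$. Thus $h$ is Lipschitz, and off the diagonal its second derivatives are bounded by $C(1+|w|)$.

Evaluate $h$ at $(W,Y)$, where $Y=x-V+W$. If $|V-x|>\beta$, the segment from $(W,Y)$ to $(W^{(i)},Y^{(i)})$ avoids the diagonal. In all cases, therefore,
\[
|\nabla_ih-\partial_wh\,\nabla_iW-\partial_yh\,(\nabla_iW-\nabla_iV)|\le C_B\beta^2(1+|W|)+C\beta\one\{|V-x|\le\beta\}.
\]
Inserting this in \eqref{covid} gives
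\[
E[Wh]=E\big[\partial_wh\,\langle W,W\rangle+\partial_yh\,(\langle W,W\rangle-\langle W,V\rangle)\big]+O(n\beta^3+n\beta^2Q).
\]
So $|E[\partial_wh-Wh]|\le C_B(n^{-1/2}+\vartheta)$, which is the claim by Stein's equation.
\end{proof}

\subsection{The Kaplan--Meier process}

Assume \eqref{ass}, and list the $n$ observations as $O_1,\dots,O_n$. We may take $n\ge8/\eta^2$, since smaller $n$ are covered by enlarging constants. Within one group we omit the index $j$, and hats denote empirical versions. Let $H^u(t)=P(X\le t,\delta=1)$, so that $dA=dH^u/H$, and put
\[
k(t)=\frac{1}{H(t)-H^u\{t\}}=\frac{S(t-)}{S(t)H(t)}=\frac1{S(t)G(t-)} .
\]
On $[0,\tau)$ the function $k$ is nondecreasing, $1\le k\le1/\eta$, $S\ge\eta$ and $A\le1/\eta$. Also $\Gamma(t)=\int_{[0,t]}k\,dA$ and
\begin{equation}\label{invS}
\int_{[0,t]}\frac{dA}{S}=\frac1{S(t)}-1 .
\end{equation}
Hence $1/S-1\le\Gamma\le(1/S-1)/\eta$, and the standard deviation $\sigma$ of $\G$ satisfies
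\begin{equation}\label{sigma}
c\sigma_0\le\sigma\le C\sigma_0 .
\end{equation}

For one observation define
\[
\cM(t)=\one\{X\le t,\delta=1\}-\int_{[0,t]}\one\{X\ge u\}\,dA(u),\qquad \ell(t)=-S(t)\int_{[0,t]}k\,d\cM .
\]
We use three standard facts, all valid with ties (Fleming and Harrington, 1991, Sections 2.6 and 3.2; Andersen et al., 1993, Section II.6).
\begin{itemize}
\item For bounded deterministic $f_1,f_2$, the integrals $\int f_1\,d\cM$ and $\int f_2\,d\cM$ are centered with covariance $\int f_1f_2k^{-1}dA$.
\item The bias satisfies $0\le E\hat S(t)-S(t)\le(1-H(t))^{n_j}$.
\item Positive survival functions $S,S'$ with cumulative hazards $A,A'$ satisfy Duhamel's equation
\[
S'(t)-S(t)=-S(t)\int_{[0,t]}\frac{S'(u-)}{S(u)}\,d(A'-A)(u).
\]
\end{itemize}

Let $\ell_{ij}$ be the function $\ell$ for observation $i$ of group $j$. Put
\[
\G_n=\sqrt n(\hat D-D),\qquad L=\sqrt n\Big(\frac1{n_1}\sum_i\ell_{i1}-\frac1{n_2}\sum_i\ell_{i2}\Big).
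\]
The process $L$ has the same covariance as $\G$, and its summands are bounded by $C/\sqrt n$. Define
\[
\zeta=\sum_j\sup_{t\le\tau}\big(|\hat H_j-H_j|+|\hat H^u_j-H^u_j|\big)(t).
\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives
\begin{equation}\label{dkw}
P(\zeta>x)\le Ce^{-cnx^2}.
\end{equation}
We call a statistic $U$ \emph{negligible} if
\[
E|U|\le C/\sqrt n,\qquad\max_i|\nabla_iU|\le C/\sqrt n,\qquad\sum_iE|\nabla_iU|\le C .
\]
Sums and constant multiples of negligible statistics are negligible. Since $|\nabla_i\zeta|\le2/(\eta n)\le\eta/4$, the statistic $\zeta$ is negligible.

\begin{lemma}\label{lem:km}
\begin{enumerate}
\item[(a)] There is a negligible $U_0\ge n^{-1/2}+\zeta$ such that, on $\{\zeta\le\eta/2\}$,
\[
\|\hat A_j-A_j\|_\infty+\|\hat S_j-S_j\|_\infty+\|\hat\Gamma_j-\Gamma_j\|_\infty\le C\zeta,\qquad\|\hat\sigma-\sigma\|_1\le CU_0 .
\]
\item[(b)] The remainder $R=\|\G_n-L\|_1$ satisfies $ER\le C/\sqrt n$. There is a negligible $\bar R$ with $P(R\ne\bar R)\le C/\sqrt n$.
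\end{enumerate}
\end{lemma}

\begin{proof}
If the supremum norm and total variation of $f$ are at most $C$, integration by parts shows that every finite signed measure $\nu$ satisfies
\begin{equation}\label{bv}
\sup_t\Big|\int_{[0,t]}f\,d\nu\Big|\le C\sup_t|\nu[0,t]| .
\end{equation}

(a) On $\{\zeta\le\eta/2\}$ we have $\hat H,\hat S\ge\eta/2$ on $[0,\tau)$. Write
\[
d(\hat A-A)=(1/\hat H-1/H)\,d\hat H^u+H^{-1}d(\hat H^u-H^u).
\]
Then \eqref{bv} gives the bound for $\hat A$. Duhamel's equation and \eqref{bv} give the bound for $\hat S$.

Let $\tilde\Gamma(t)=\int_{[0,t]}(k/H)\,d\hat H^u$. By \eqref{bv}, $\|\tilde\Gamma-\Gamma\|_\infty\le C\zeta$. Since $|\hat k/\hat H-k/H|\le C\zeta$ and $k/H\ge1$, we also have $|\hat\Gamma-\tilde\Gamma|\le C\zeta\tilde\Gamma$. This gives the bound for $\hat\Gamma$, and also $|\hat\Gamma^{1/2}-\tilde\Gamma^{1/2}|\le C\zeta$. Therefore $\|\hat\sigma-\sigma\|_1\le CU_0$ with
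\[
U_0=n^{-1/2}+\zeta+\sum_j\|\tilde\Gamma_j^{1/2}-\Gamma_j^{1/2}\|_1 .
\]

To see that $U_0$ is negligible, fix $t$. Then $\tilde\Gamma(t)=\sum_ib_i$ has mean $\Gamma(t)$, with independent summands $0\le b_i\le C/n$. It vanishes almost surely if $\Gamma(t)=0$. Otherwise
\[
E(\tilde\Gamma^{1/2}-\Gamma^{1/2})^2\le\operatorname{Var}(\tilde\Gamma)/\Gamma\le C/n,
\qquad|\nabla_i\tilde\Gamma^{1/2}|\le|\nabla_i\tilde\Gamma|^{1/2}\le C/\sqrt n .
\]
Finally, $\tilde\Gamma^{1/2}-(\tilde\Gamma-b_i)^{1/2}\le b_i/\tilde\Gamma^{1/2}$, with $0/0=0$. Exchangeability of $O_i$ and $O_i'$ yields $\sum_iE|\nabla_i\tilde\Gamma^{1/2}|\le2E\tilde\Gamma^{1/2}\le C$. Now integrate over $t$.

(b) Replace one observation of group $j$, and mark the new quantities by a prime. Suppose $\min(\zeta,\zeta')\le\eta/4$, so that (a) applies to both samples. We have
\[
d(\hat A'-\hat A)=\frac{d(\hat H^{u\prime}-\hat H^u)-(\hat H'-\hat H)\,d\hat A}{\hat H'} .
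\]
Duhamel's equation therefore gives
\[
n_j(\hat S'-\hat S)(t)=-\hat S(t)\int_{[0,t]}\frac{\hat S'(u-)}{\hat S(u)\hat H'(u)}\,d(\hat\cM'-\hat\cM)(u).
\]
Here $\hat\cM$ and $\hat\cM'$ are the processes $\cM$ of the old and the new observation, both with $\hat A$ in place of $A$. Their total variations are at most $C$. By (a), the fraction differs from $k$ by at most $C(\zeta+\zeta')$. By \eqref{bv}, $|\int_{[0,t]}k(u)\one\{X\ge u\}\,d(\hat A-A)(u)|\le C\zeta$ for any $X$. Hence the right side differs from $\ell'(t)-\ell(t)$ by at most $C(\zeta+\zeta')$, and
\begin{equation}\label{repl}
\|\nabla_i(\G_n-L)\|_\infty\le C(\zeta+1/n)/\sqrt n\qquad\text{if }\min(\zeta,\zeta^{(i)})\le\eta/4 .
\end{equation}

The left side of \eqref{repl} never exceeds $C\sqrt n$. By the Efron--Stein inequality and \eqref{dkw}, $\operatorname{Var}(\G_n(t)-L(t))\le C/n$. The mean is at most $C\sqrt n\,e^{-cn}$ in absolute value. Thus $ER\le C/\sqrt n$.

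Let $\chi$ equal one on $[0,\eta/8]$, vanish on $[\eta/4,\infty)$, and be linear in between. Put $\bar R=\min(R,1)\chi(\zeta)$. By \eqref{repl}, $|\nabla_i\bar R|\le C\zeta/\sqrt n+C/n$ everywhere, so $\bar R$ is negligible. Also $P(R\ne\bar R)\le P(R>1)+P(\zeta>\eta/8)\le C/\sqrt n$.
\end{proof}

\subsection{The normal summand}

For each observation put $w=\int_{[0,\tau)}S^{-1}d\cM$. By \eqref{invS},
\[
E[w\,\ell(t)]=-S(t)\int_{[0,t]}\frac{dA}{S}=S(t)-1 .
\]
We have $|w|\le2/\eta^2$. Fix $v=8/\eta^2$, which still bounds $|w|$ if $\eta$ is halved. Attach to each observation an independent symmetric sign $\epsilon_{ij}$, regarded as part of that observation. Define
\[
W=\frac1{v\sqrt n}\sum_{i,j}(w_{ij}+a\epsilon_{ij}),
\]
where $a\in[0,v]$ is chosen so that $\operatorname{Var}W=1$. Then
\begin{equation}\label{direction}
\operatorname{Cov}(W,L(t))=D(t)/v .
\end{equation}
Let $(\G,Z)$ be centered Gaussian with the covariance of $(L,W)$. In this subsection assume $\Delta_\tau\ge\eta$, and put $\gamma=\Delta_\tau/v\in[c,1]$. For a functional $F$ define
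\[
\cK[F](x)=E\,\Phi\big((x-F(\G))/\gamma+Z\big).
\]
Clearly
\begin{equation}\label{lip}
|\cK[F]-\cK[\tilde F]|\le CE|F(\G)-\tilde F(\G)|,\qquad|\cK[\psi_s]-\cK[\psi_{\tilde s}]|\le C\mu(s\ne\tilde s).
\end{equation}

\begin{lemma}\label{lem:gauss}
For each $x_0>0$ there is $c_0=c_0(\eta,x_0)>0$ with the following properties.
\begin{enumerate}
\item[(a)] $K=\cK[\psi_{s_0}]$. Moreover $K'\le C$ everywhere and $K'\ge c_0$ on $[-x_0,x_0]$.
\item[(b)] If $J\subset\{D\ne0\}$ and $F(\G)-T_\infty\ge\mathcal E:=\int_J(-s_0\G-\sigma_0)_+\,d\mu$, then
\[
K(x)-\cK[F](x)\ge c_0\int_J\sigma_0\,d\mu\qquad\text{for }|x|\le x_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{direction}, $\G^\perp=\G-ZD/v$ is independent of $Z$. Since $D$ vanishes on $\cN$,
\[
T_\infty=\psi_{s_0}(\G^\perp)+\gamma Z .
\]
Hence $K(x)=E\Phi((x-\psi_{s_0}(\G^\perp))/\gamma)=\cK[\psi_{s_0}](x)$. Differentiate, and use $E|\psi_{s_0}(\G^\perp)|\le C$ and Markov's inequality for the lower bound.

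(b) By monotonicity we may assume $F(\G)-T_\infty=\mathcal E$. Let $\Xi=\{\|\G\|_1+|Z|\le r\}$. For $t\in J$, \eqref{sigma} gives
\[
E(-s_0\G-\sigma_0)_+(t)\ge c\sigma_0(t),\qquad E[|\G(t)|\one_{\Xi^c}]\le C\sigma_0(t)P(\Xi^c)^{1/2}.
\]
Thus $E[\mathcal E\one_\Xi]\ge c\int_J\sigma_0\,d\mu$ for a sufficiently large $r=r(\eta)$. On $\Xi$, the arguments of $\Phi$ in $\cK[\psi_{s_0}](x)$ and $\cK[F](x)$ are bounded in terms of $\eta$ and $x_0$, and they differ by $\mathcal E/\gamma$. The contribution of $\Xi^c$ is nonnegative, so the mean value theorem finishes the proof.
\end{proof}

For a c\`adl\`ag function $d$ put
\[
F_d(h)=\|d+h\|_1-\|d\|_1,\qquad\omega(d)=E\int|D|\,\one\{\sign(d+L)\ne s_0\}\,d\mu .
\]

\begin{lemma}\label{lem:key}
For every c\`adl\`ag $d$ and every negligible $U$,
\[
\sup_x|P(F_d(\G_n)+U\le x)-\cK[F_d](x)|\le C(n^{-1/2}+\omega(d)).
\]
The constant depends only on $\eta$ and on the constant in the definition of negligibility.
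\end{lemma}

\begin{proof}
We have $|F_d(\G_n)-F_d(L)|\le R$, and $U\pm\bar R$ are negligible. By Lemma \ref{lem:km}(b) it thus suffices to prove the bound with $L$ in place of $\G_n$, for all negligible $U$.

We apply Lemma \ref{lem:stein} to $V=(F_d(L)+U)/\gamma$. Both $\nabla_iW$ and $\nabla_iV$ are bounded by $C/\sqrt n$. The variables $\langle W,W\rangle$ and $\langle W,L(t)\rangle$ are sums of $n$ independent terms bounded by $C/n$. Their means are $1$ and $D(t)/v$, and their standard deviations are at most $C/\sqrt n$. Negligibility gives $E|\langle W,U\rangle|\le C/\sqrt n$.

For real $a,b$ we have $\big||a|-|a-b|-\sign(a)b\big|\le2|b|\one\{|a|\le|b|\}$. Hence
\[
\nabla_iF_d(L)=\int\sign(d+L)\nabla_iL\,d\mu+r_i,\qquad|r_i|\le2\int|\nabla_iL|\,\one\{|d+L|\le C/\sqrt n\}\,d\mu .
\]
Given $O_i$ and $O_i'$, the indicator has expectation at most $C/(\sqrt n\sigma(t))$ by \eqref{conc}. Times with $\sigma(t)=0$ contribute nothing. By Cauchy--Schwarz, $\sum_iE|\nabla_iL(t)|\le\sqrt{2n}\,\sigma(t)$. Therefore $\sum_iE|r_i|\le C$, and
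\[
E\Big|\langle W,F_d(L)\rangle-\frac1v\int\sign(d+L)D\,d\mu\Big|\le C/\sqrt n .
\]
The integral differs from $\Delta_\tau$ by at most $2\omega(d)$ in mean. So $\vartheta\le C(n^{-1/2}+\omega(d))$, and Lemma \ref{lem:stein} gives
\[
P(F_d(L)+U\le x)=E\Phi\big((x-F_d(L)-U)/\gamma+W\big)+O(n^{-1/2}+\omega(d)).
\]
Dropping $U$ on the right costs $C/\sqrt n$. What remains is the expectation of a function of $\|d+L\|_1-\gamma W$ whose first three derivatives are bounded by $C$. By Lemma \ref{lem:smooth}(a), it differs from $\cK[F_d](x)$ by at most $C/\sqrt n$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $d=\sqrt nD$, so that $T_n=F_d(\G_n)$ and $\tilde T_n=F_d(\G)$. Part (a) follows from $ER\le C/\sqrt n$ and Lemma \ref{lem:smooth}(a) with $\xi_i=0$.

For (b), note that $\sign(d+L)\ne s_0$ implies $|D|\le|L|/\sqrt n$. Hence $\omega(d)\le C/\sqrt n$, and Lemma \ref{lem:key} gives, for every negligible $U$,
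\begin{equation}\label{mainU}
\sup_x|P(T_n+U\le x)-\cK[F_{\sqrt nD}](x)|\le C/\sqrt n .
\end{equation}
Now apply Lemma \ref{lem:key} with the same $d$ to samples of sizes $Nn_1$ and $Nn_2$. The law of $(\G,Z)$ and the bound on $\omega(d)$ are unchanged. As $N\to\infty$, $F_d(\G_{Nn})$ converges in law to $F_d(\G)$, by the argument for (a). Thus $|P(\tilde T_n\le x)-\cK[F_d](x)|\le C/\sqrt n$ at all continuity points, and everywhere by right-continuity. Combine this with \eqref{mainU} for $U=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The identity $|a|-a=2(-a)_+$ gives
\[
\tilde T_n-T_\infty=2\int_{\{D\ne0\}}(-s_0\G-\sqrt n|D|)_+\,d\mu\ge0 .
\]
By \eqref{sigma}, $P(-s_0\G(t)>y\sigma_0(t))\le e^{-cy^2}$ for $y>0$. Integrating this tail and using Fubini's theorem yields
\begin{equation}\label{bias}
E|\tilde T_n-T_\infty|\le2\int_0^\infty m(y/\sqrt n)\,e^{-cy^2}dy .
\end{equation}
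This step does not use $\Delta_\tau\ge\eta$. The upper bound follows from \eqref{mainU}, \eqref{lip}, \eqref{bias} and Lemma \ref{lem:gauss}(a). For the lower bound, note that $K\ge\cK[F_{\sqrt nD}]$ everywhere. Then use \eqref{mainU} and Lemma \ref{lem:gauss}(b) with $J=\{0<|D|\le\sigma_0/\sqrt n\}$.

As $m$ is bounded, the upper and lower bounds show that (iii) implies (i). Since $K(q_\alpha)=\alpha$, (i) implies (ii). Finally, $E|T_\infty|\le C$ bounds $|q_\alpha|$ in terms of $\eta$ and $\alpha$. So (ii) and the lower bound give $m(n^{-1/2})=O(n^{-p/2})$, and (iii) follows because $m$ is monotone.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:fixed} and \ref{thm:adaptive}]
Constants may now depend on the distributions and on $\alpha$. Until the last paragraph let $\Delta_\tau=\varepsilon$, and take $\eta\le\varepsilon$. Fix $x_0$ with $|q_\alpha|+1\le x_0$ for all $n$. Write $e_n=\|\hat D-D\|_\infty$. We work on $\Omega_n=\{U_0\le c,\ e_n\le a_n\}$ with a sufficiently small $c$. By Markov's inequality, \eqref{dkw} and Lemma \ref{lem:km}(a), $P(\Omega_n^c)=O(n^{-1/2})$, and $e_n\le CU_0$ on $\Omega_n$.

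\emph{Step 1: the bootstrap law.} The empirical law of group $j$ is itself generated by an independent censoring model with survival function $\hat S_j$, if infinite times are allowed (Efron, 1981). On $\Omega_n$ this model satisfies \eqref{ass} with $\eta/2$, and $\hat\Delta_\tau\ge\eta/2$. We construct its Gaussian pair $(\hat\G,\hat Z)$ with the same $v$, and put $\hat\gamma=\hat\Delta_\tau/v$.

Apply Lemma \ref{lem:key} in this model with $d=r\hat s_u$. For fixed $n$, the bootstrap versions of $\G_n$ and $L$ are bounded. So for large $r$, $F_d$ agrees with $\psi_{\hat s_u}$ on the bootstrap process, and $\omega(d)\le\int_{\{|\hat D|\le u\}}|\hat D|\,d\mu$.

For $|x|\le x_0$, replacing $\hat\gamma$ by $\gamma$ in the approximation costs $C\zeta$. By Lemma \ref{lem:km}(a) and \eqref{direction}, the covariances of $(\hat\G,\hat Z)$ and $(\G,Z)$ differ by at most $C\zeta$. By Lemma \ref{lem:smooth}(b), exchanging these pairs costs $CU_0$. Letting $r\to\infty$, we obtain for all $u\ge0$ and $|x|\le x_0$
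\begin{equation}\label{boot}
|K^*_u(x)-\cK[\psi_{\hat s_u}](x)|\le CU_0+C\int_{\{|\hat D|\le u\}}|\hat D|\,d\mu .
\end{equation}
The data are held fixed in the expectation defining $\cK$.

\emph{Step 2: the data-driven threshold.} Let $\hat\cN=\{|\hat D|\le\hat u\}$. Compare the criterion at $\hat u$ with its value at $e_n\le a_n$. Since $\cN\subset\{|\hat D|\le e_n\}$, we get $\mu(\hat\cN)-\hat\lambda\hat u\ge\mu(\cN)-\hat\lambda e_n$. Also $\hat s_{\hat u}=s_0$ wherever $|D|>\hat u+e_n$. Hence
\begin{align}
\mu(\cN\setminus\hat\cN)+\hat\lambda\hat u&\le\mu(0<|D|\le\hat u+e_n)+\hat\lambda e_n,\label{em1}\\
\mu(\hat s_{\hat u}\ne s_0)&\le\mu(\cN\setminus\hat\cN)+\mu(0<|D|\le\hat u+e_n).\label{em2}
\end{align}

Suppose \eqref{margin} holds. For $u>a_n$ we have $\{a_n<|\hat D|\le u\}\subset\{0<|D|\le2u\}$, so $\hat\lambda\le1+4M$. Choose a fixed $u_1>0$ with $\mu(0<|D|\le u_1)\ge3Mu_1/4$. Then
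\[
\mu(a_n<|\hat D|\le u_1+a_n)\ge\mu(2a_n<|D|\le u_1)\ge3Mu_1/4-2Ma_n .
\]
Thus $\hat\lambda\ge1+M$ for all $n$ beyond a deterministic bound. Now \eqref{em1} gives $\mu(\cN\setminus\hat\cN)+\hat u\le(1+5M)e_n$, and \eqref{em2} gives $\mu(\hat s_{\hat u}\ne s_0)\le Ce_n$. By \eqref{boot} and \eqref{lip}, the inequalities
\begin{equation}\label{sandwich}
cb-CU_0\le K(x)-K^*_u(x)\le Cb+CU_0,\qquad|x|\le x_0,
\end{equation}
hold with $u=\hat u$ and $b=0$.

\emph{Step 3: a deterministic threshold.} Under the assumptions of Theorem \ref{thm:fixed}, we prove \eqref{sandwich} with $u=b=1/c_n$. If $\mu(\cN)>0$, remove $\{e_n>u\}$ from $\Omega_n$. By \eqref{dkw} and $c_n^2\log n/n\to0$, this costs probability $O(n^{-1/2})$. In either case $\cN\cap\{|\hat D|>u\}$ is now a null set.

Put $\tilde s=s_0\one\{|\hat D|>u\}$ and $J=\{D\ne0,\ |\hat D|\le u\}$. Then $\mu(\hat s_u\ne\tilde s)\le\mu(0<|D|\le e_n)\le Me_n$, and
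\[
\psi_{\tilde s}(\G)-T_\infty=2\int_J(-s_0\G)_+\,d\mu .
\]
By \eqref{margin} and \eqref{lowmargin}, for large $n$,
\[
\mu(J)\le M(u+e_n),\qquad\int_J\sigma_0\,d\mu\ge c(u-e_n).
\]
Lemma \ref{lem:gauss}(b) and \eqref{lip} therefore give
\[
cu-Ce_n\le K(x)-\cK[\psi_{\hat s_u}](x)\le Cu+Ce_n,\qquad|x|\le x_0 .
\]
The integral in \eqref{boot} is at most $e_n+u\mu(J)\le Ce_n+Mu^2$. As $u\to0$, \eqref{sandwich} follows.

\emph{Step 4: rejection probabilities.} By Lemma \ref{lem:gauss}(a), $c\le K'\le C$ on $[q_\alpha-1,q_\alpha+1]$. For a small constant $c_1$ and a large constant $C_1$, \eqref{sandwich} thus implies
\[
K_u^*(q_\alpha+c_1b-C_1U_0)<\alpha\le K_u^*(q_\alpha+C_1b+C_1U_0).
\]
Both arguments lie in $[q_\alpha-1,q_\alpha+1]$ for large $n$, by the choice of $\Omega_n$. So $q^*_u$ lies between them, and up to errors $O(n^{-1/2})$,
\[
P(T_n+C_1U_0\le q_\alpha+c_1b)\le E\varphi_n(u)\le P(T_n-C_1U_0\le q_\alpha+C_1b).
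\]
Under \eqref{margin} we have $m(y)\le2My$, so the right side of \eqref{bias} is $O(n^{-1/2})$. Since $\pm C_1U_0$ are negligible, \eqref{mainU} and \eqref{lip} yield
\[
K(q_\alpha+c_1b)-C/\sqrt n\le E\varphi_n(u)\le K(q_\alpha+C_1b)+C/\sqrt n .
\]
For $b=0$ this is Theorem \ref{thm:adaptive}(b). For $b=1/c_n$ it gives Theorem \ref{thm:fixed}, because $n^{-1/2}=o(1/c_n)$.

\emph{Step 5: Theorem \ref{thm:adaptive}(a).} Without \eqref{margin} we still have $\hat\lambda\le1+2/a_n$, so $\hat\lambda e_n\to0$ in probability. Also $\mu(0<|D|\le2a_n)\to0$. By \eqref{em1} and \eqref{em2}, $\mu(\hat s_{\hat u}\ne s_0)\to0$ in probability. As $\hat u\le a_n$, it follows from \eqref{boot}, \eqref{lip} and Lemma \ref{lem:gauss}(a) that $q^*_{\hat u}-q_\alpha\to0$ in probability. Theorem \ref{thm:rate} gives $\sup_x|P(T_n\le x)-K(x)|\to0$, and hence $E\varphi_n(\hat u)\to\alpha$.

Finally, let $\Delta_\tau\ne\varepsilon$. We have $|\psi_s(h)|\le\|h\|_1$ for every $s$. Lemma \ref{lem:km}(b) gives $E\|\G_n\|_1\le C$, and the same bound holds in the bootstrap model on $\{\zeta\le\eta/2\}$. So $T_n$ and $q^*_{\hat u}$ are bounded in probability. The test rejects exactly when $T_n+\sqrt n(\Delta_\tau-\varepsilon)\le q^*_{\hat u}$, which gives the limits $0$ and $1$.
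\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Bastian, P., Dette, H., Koletzko, L. and M\"ollenhoff, K. (2024). Comparing regression curves: an $L^1$-point of view. \emph{Ann. Inst. Statist. Math.} 76, 159--183.

Bentkus, V., G\"otze, F., Paulauskas, V. and Ra\v{c}kauskas, A. (2000). The accuracy of Gaussian approximation in Banach spaces. In \emph{Limit Theorems of Probability Theory}. Springer.

Bigot, A. (2024). Rates of convergence in the central limit theorem for Banach valued dependent variables. arXiv:2409.15787.

Chang, M. N. and Rao, P. V. (1989). Berry--Esseen bound for the Kaplan--Meier estimator. \emph{Comm. Statist. Theory Methods} 18, 4647--4664.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

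Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.

del Barrio, E., Gonz\'alez-Sanz, A., Loubes, J.-M. and Rodr\'iguez-V\'itores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

Efron, B. (1981). Censored data and the bootstrap. \emph{J. Amer. Statist. Assoc.} 76, 312--319.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86, 377--412.

Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.

G\"otze, F. (1986). On the rate of convergence in the central limit theorem in Banach spaces. \emph{Ann. Probab.} 14, 922--942.

Liu, T., Ditzhaus, M. and Xu, J. (2020). A resampling-based test for two crossing survival curves. \emph{Pharm. Stat.} 19, 399--409.

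Mack, S., M\"ollenhoff, K. and Dobler, D. (2026). A Better Comparison under right-censoring: ABC statistic for equivalence testing and quantification. arXiv:2606.03415.

Major, P. and Rejt\H{o}, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. \emph{Ann. Statist.} 16, 1113--1132.

M\"uller, D. W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. \emph{J. Amer. Statist. Assoc.} 86, 738--746.

Pimentel, L. P. R. (2022). Integration by parts and the KPZ two-point function. \emph{Ann. Probab.} 50, 1755--1780.

Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. \emph{Ann. Statist.} 23, 855--881.

R\"ollin, A. (2013). Stein's method in high dimensions with applications. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 529--549.

Tudor, C. A. (2023). Multidimensional Stein method and quantitative asymptotic independence. arXiv:2302.09946.

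\endgroup
\end{document}
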